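\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A splitting theorem for the interarrival times\\ of an arbitrary Poisson source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances to the exponential class, computed from photon interarrival times, are used to classify X-ray sources. Their sampling theory treats the interarrival times as i.i.d., which in general is false for a variable source. We consider a Poisson process with any finite intensity measure on the line. We prove that its interarrival times, pooled with an independent Poisson sample from their mean measure, split exactly into two dependent Poisson samples from that measure. Hence every integrable centred sum over the interarrival times, with values in a separable Banach space, is dominated in convex order by twice its independent counterpart. We also show that variances are at most doubled. Both constants are optimal, and they become $k$ for statistics of $k$ consecutive photons. A tail comparison with absolute constants holds for the spacings of a fixed number of observations from any distribution. In both models, if the independent sums have a centred Gaussian limit, then the sums over spacings are tight and all their limit points are Gaussian. We give two applications. The sum of log-spacings is asymptotically normal for every compactly supported density with $\int f\log^2f<\infty$. The normalized Wasserstein and Zolotarev distances admit asymptotically conservative confidence intervals for arbitrary light curves, under a uniform version of the tail conditions of the i.i.d. theory.
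\end{abstract}

\noindent\textit{MSC:} {\small Primary 60G55, 62G30; secondary 60E15, 60F17, 62G15.}

\section{Introduction and motivation}

An X-ray telescope records the arrival time of each photon from a source. If the brightness is constant, the photon interarrival times (PIT) are exponential. Flares move their distribution away from the exponential class. Ba\'{\i}llo, C\'arcamo and Getman \cite{BCG} measured this departure with normalized Wasserstein and Zolotarev distances, and showed that these features help to separate young stars from extragalactic sources. They also found the limit laws of the empirical distances when the PIT are independent and identically distributed.

That assumption does not describe the stars that the method is meant to detect. Given the light curve, the photons form an inhomogeneous Poisson process. The law of an interarrival time then depends on the instant at which it starts, and hence on the sum of all the previous ones. The light curve is unknown, and it can vary on any time scale, including scales shorter than a typical PIT. It is therefore natural to ask how much of the theory of i.i.d. samples survives when nothing is assumed about the light curve.

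The answer given here rests on an exact identity. Let $G$ be the collection of PIT, regarded as a point process. By a \emph{Poisson sample} we mean an i.i.d. sample of Poisson size. For every light curve, we construct three Poisson samples $\Pi_1,\Pi_2,\Pi'$ with the same mean measure as $G$ such that
\begin{equation}\label{intro}
G+\Pi'=\Pi_1+\Pi_2,\qquad \Pi'\text{ independent of the photons}.
\end{equation}
Thus upper bounds for empirical processes of Poisson samples transfer to the PIT, in every norm and for every exposure. For expected norms the loss is a factor of at most two, which cannot be improved. Combined with a normal approximation, \eqref{intro} also transfers central limit theorems in Banach spaces.

The PIT are the spacings of a sample, and these have a long history; see \cite{Darling,LeCam,Pyke}. Uniform spacings can be represented by independent exponential variables. Other parent distributions are usually treated by local approximation with the uniform one, which requires assumptions on the density. Baryshnikov, Penrose and Yukich \cite{BPY} review this literature and prove a general central limit theorem for densities bounded away from zero and infinity. Chatterjee \cite[Theorem 3.4]{Chatterjee} obtains a normal approximation for nearest-neighbour statistics without a density, which is effective when the summands have more than eight moments. These results cover all dimensions, whereas ours are confined to the line. There, we obtain nonasymptotic comparisons for vector-valued sums, and a limit theorem whose only hypothesis is the corresponding theorem for independent sums.

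Two earlier ideas are close to \eqref{intro}. Hoeffding \cite{Hoeffding} bounded sums of finitely dependent variables by splitting the indices into residue classes. This is not enough here, because the PIT with odd index are dependent; the role of $\Pi'$ is to remove that dependence. The scale invariant spacing lemma (see \cite[Section 20]{Arratia}) states that, for the particular intensities $\theta\,\dif t/t$ on $(0,\infty)$, the spacings form a Poisson process themselves. We know of no earlier representation of this type for a general intensity.

Section \ref{Sec.Model} sets out the model and Section \ref{Sec.Main} contains the main results. They are applied to classical spacings statistics in Section \ref{Sec.Examples}, and to the distances of \cite{BCG} in Section \ref{Sec.Distances}. Section \ref{Sec.Conclusions} discusses their scope. All proofs are in the Appendix.

\section{The photon arrival model}\label{Sec.Model}

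A \emph{source} is a finite Borel measure $\Lambda$ on $\R$ with total mass $L>0$. In the \emph{Poisson model}, we observe the points $T_1\le\dots\le T_N$ of a Poisson process with mean measure $\Lambda$. The PIT are $X_i=T_{i+1}-T_i$, for $1\le i<N$. Atoms are allowed, so the times may be rounded to detector frames. If the light curve is random, the results apply conditionally on it.

For $k\ge1$, define the process of windows of $k$ consecutive photons and its mean measure,
\[
G_k:=\sum_{i=1}^{N-k+1}\delta_{(T_i,\dots,T_{i+k-1})},\qquad \mu_k:=\E G_k .
\]
We drop the index when $k=2$, and we write $\mu_k(g)$ for $\int g\,\dif\mu_k$. The mean measure $\nu$ of the PIT is the image of $\mu$ under $(s,t)\mapsto t-s$. Its mass is $M=L-1+e^{-L}$. The \emph{PIT distribution} of the source is $F_\Lambda(t):=\nu[0,t]/M$.

A \emph{Poisson sample from} a finite measure is a Poisson process with that mean measure. Let $\Pi$ be a Poisson sample from $\mu_k$, let $\cB$ be a separable Banach space, and let $g:\R^k\to\cB$ be Bochner integrable with respect to $\mu_k$. Our aim is to compare
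\begin{equation}\label{WY}
W:=G_k(g)-\mu_k(g)\qquad\text{with}\qquad Y:=\Pi(g)-\mu_k(g).
\end{equation}

We also consider the \emph{fixed-size model}, where $T_1\le\dots\le T_n$ are the order statistics of $n\ge2$ independent observations from a distribution $P$. There we always take $k=2$, and $\mu$, $\nu$ and $Y$ are those of the Poisson model with $\Lambda=nP$. Thus $W=\sum_{i<n}g(T_i,T_{i+1})-\mu(g)$.

\section{Comparing interarrival times with independent samples}\label{Sec.Main}

\subsection{The splitting theorem}

The following theorem is the main result. Identity \eqref{intro} is its image, for $k=2$, under $(s,t)\mapsto t-s$.

\begin{theorem}\label{Th.Split}
Consider the Poisson model with any source $\Lambda$, and let $k\ge1$. The photons can be defined on the same probability space as point processes $\Pi_1,\dots,\Pi_k,\Pi'$ such that
\[
G_k+\Pi'=\Pi_1+\dots+\Pi_k\quad\text{a.s.},
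\]
where each $\Pi_r$ is a Poisson sample from $\mu_k$, and $\Pi'$ is a Poisson sample from $(k-1)\mu_k$ that is independent of the photons.
\end{theorem}

The samples $\Pi_1,\dots,\Pi_k$ depend on each other, but this does not matter for the next inequalities. Throughout, a seminorm is Borel measurable and may take the value $+\infty$.

\begin{corollary}\label{Cor.Compare}
In the Poisson model, the variables in \eqref{WY} satisfy:
\begin{enumerate}
\item[(a)] $\E\Phi(W)\le\E\Phi(kY)$, for every continuous convex $\Phi:\cB\to[0,\infty)$;
\item[(b)] $\Prob(\|W\|>(2k-1)t)\le(2k-1)\Prob(\|Y\|>t)$, for every seminorm and every $t>0$.
\end{enumerate}
\end{corollary}

For real functions there is a more precise bound. It compares the windows with a sample that is $k$ times smaller and has each point counted $k$ times. It is an analogue of Finner's inequality \cite{Finner} for functions of independent variables.

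\begin{theorem}\label{Th.Laplace}
In the Poisson model, every measurable $g:\R^k\to\R$ satisfies
\begin{equation}\label{Laplace}
\E\exp G_k(g)\le\exp\Big\{\frac1k\,\mu_k\big(e^{kg}-1\big)\Big\}.
\end{equation}
If $\mu_k(g^2)<\infty$, then
\begin{equation}\label{Variance}
\Var G_k(g)\le k\,\mu_k(g^2)=k\Var Y .
\end{equation}
\end{theorem}

\begin{proposition}\label{Prop.Sharp}
Let $k\ge2$. The factor $k$ cannot be replaced by a smaller positive constant in Corollary \ref{Cor.Compare}(a), in \eqref{Laplace} or in \eqref{Variance}. This remains so if $g$ depends only on the PIT and $\Phi$ is a norm.
\end{proposition}

The tail comparison extends to ordinary sample spacings, with larger constants.

\begin{theorem}\label{Th.Fixed}
In the fixed-size model, for every $P$, every $n\ge2$, every seminorm and every $t>0$,
\[
\Prob(\|W\|>11t)\le21\,\Prob(\|Y\|>t).
\]
\end{theorem}

\subsection{Large sample behaviour}

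From now on $k=2$. The splitting gives tightness. To identify the limits we use the following bound, where $\omega$ is the $L^1$-Wasserstein distance.

\begin{theorem}\label{Th.Normal}
There is an absolute constant $C$ with the following property. In the Poisson model with any source, if $g$ is real, $\mu(|g|^3)<\infty$ and $\sigma^2:=\Var W>0$, then
\[
\omega\big(W/\sigma,\mathcal N(0,1)\big)\le C\,\mu(|g|^3)/\sigma^3 .
\]
\end{theorem}

In the next result both the source and the function may change along the sequence.

\begin{theorem}\label{Th.Transfer}
Let $W_j$ and $Y_j$ be the variables in \eqref{WY} for sources $\Lambda_j$ and integrable functions $g_j:\R^2\to\cB$. The model is either the Poisson one, or the fixed-size one with $n_j\to\infty$. Assume that $Y_j$ converges in distribution to a centred Gaussian element $Z$ of $\cB$. Then $(W_j)$ is tight, each of its limit points $W_\infty$ is centred Gaussian, and
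\[
\Var\ell(W_\infty)\le2\Var\ell(Z),\qquad \ell\in\cB^*.
\]
Consequently, $\Prob(W_\infty\in K)\ge\Prob(\sqrt2\,Z\in K)$ for every closed symmetric convex set $K$.
\end{theorem}

\section{Examples}\label{Sec.Examples}

We first consider spacings from a single density $f$. Let $\xi$ have density $f$, let $\varepsilon$ be an independent standard exponential variable, and let $\varphi$ be continuous on $(0,\infty)$. Put
\[
\psi:=\varphi(\varepsilon/f(\xi)),\qquad a:=\E(\psi\mid\xi),\qquad \kappa:=\Cov(\psi,\varepsilon\mid\xi).
\]
We denote by $\nu_n$ the mean PIT measure of the source $nf(t)\,\dif t$.

\begin{corollary}\label{Cor.Density}
In the fixed-size model with density $f$, let $H_n:=\sum_{i<n}\varphi(nX_i)$. If
\begin{equation}\label{UI}
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\int\varphi(nx)^2\,\one\{|\varphi(nx)|>K\}\,\nu_n(\dif x)=0,
\end{equation}
then $(H_n-\E H_n)/\sqrt n$ converges in distribution to $\mathcal N(0,v)$, where
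\[
v=\E\big[\Var(\psi\mid\xi)-\kappa^2\big]+\Var(a-\kappa).
\]
Condition \eqref{UI} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\varphi$ is bounded and $f$ is arbitrary;
\item[(b)] $\varphi=\log$, $f$ has compact support and $\int f\log^2f<\infty$;
\item[(c)] $\varphi(x)=x^r$ with $r\ge1/2$, $f$ is positive a.e. on a bounded interval $J$ and zero elsewhere, and $\int_Jf^{1-2r}<\infty$.
\end{enumerate}
\end{corollary}

The integral conditions in (b) and (c) say only that $\E\psi^2<\infty$. In case (b), $v=\pi^2/6-1+\Var\log f(\xi)$. Asymptotic normality in this case was conjectured by Darling \cite{Darling} and proved in \cite[Corollary 3.1]{BPY} for densities bounded away from zero and infinity. Shao and Hahn \cite{ShaoHahn} had considered general densities, by an argument that, as noted in \cite{BPY}, depends on an interchange of limits. Case (c) extends results of Weiss \cite{Weiss} and, for a uniform reference density, \cite[Corollary 3.2]{BPY}.

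A single flare shows that the i.i.d. variance can be too small. Let $f$ be a positive step density on $[0,1]$ and put $I_p=\int_0^1f^{-p}$. The law $F$ of $\varepsilon/f(\xi)$ has moments $m_p=p!\,I_{p-1}$, and $\int_t^\infty(1-F)=\int_0^1e^{-tf}\ge e^{-t}$. Its normalized Zolotarev distance, defined in the next section, is therefore $m_2/(2m_1^2)-1$. For an i.i.d. sample from $F$, the delta method gives the moment estimator of this quantity the asymptotic variance
\[
6I_3-12I_1I_2+8I_1^3-I_1^2 .
\]
For the actual spacings, the sample mean of the $nX_i$ is $1+O_\Prob(1/n)$, and Corollary \ref{Cor.Density}(c) gives the variance $2I_3-I_1^2$. Suppose that $f=\delta$ on three quarters of the exposure and $f=4-3\delta$ on the rest. As $\delta\to0$, the ratio of the true variance to the i.i.d. one tends to $4/3$. A nominal $95\%$ normal interval then has coverage close to $91\%$.

\section{Analysis of the distances for variable sources}\label{Sec.Distances}

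In this section we use the Poisson model. We write $n=(N-1)_+$ for the number of PIT and $F_n$ for their empirical distribution function. The following bounds hold for every exposure.

\begin{corollary}\label{Cor.Finite}
For every source and every $r>0$:
\begin{enumerate}
\item[(a)] $\Prob\big(\sup_t|nF_n(t)-MF_\Lambda(t)|>r\big)\le6\exp\{-r^2/(18L+2r)\}$;
\item[(b)] $\E\big[n\,\omega(F_n,F_\Lambda)\big]\le\sqrt{2M}\int_0^\infty\sqrt{F_\Lambda(1-F_\Lambda)}$.
\end{enumerate}
Moreover, let two sources have mean PIT measures with masses $M_0,M_1$ and positive densities $p_0,p_1$ with respect to a common measure. Then:
\begin{enumerate}
\item[(c)] the rule that selects source $1$ when $\sum_i\log(p_1/p_0)(X_i)>M_1-M_0$ has both error probabilities at most $\exp\{-\frac14\int(\sqrt{p_1}-\sqrt{p_0})^2\}$.
\end{enumerate}
\end{corollary}

The rule in (c) is the likelihood ratio rule for Poisson samples. It ignores the dependence of the PIT and still keeps at least half of the usual Bhattacharyya exponent.

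We turn to the distances of \cite{BCG}. For a distribution function $H$ on $[0,\infty)$ with mean $m>0$, put
\[
\Gamma_{\bar\omega}(H)(t):=\frac{H(t)-1+e^{-t/m}}{m},\qquad
\Gamma_{\bar\zeta_2}(H)(t):=\frac1m\int_t^\infty\Gamma_{\bar\omega}(H)(x)\,\dif x .
\]
For $d=\bar\omega$ or $d=\bar\zeta_2$, the normalized distance from $H$ to the exponential law with the same mean is $d(H)=\|\Gamma_d(H)\|_1$. Set $w(t)=1$ for $d=\bar\omega$ and $w(t)=1+t$ for $d=\bar\zeta_2$. As a function of $1-H\in L^1(w)$, the map $\Gamma_d$ has a Fr\'echet derivative $\phi_{d,H}:L^1(w)\to L^1$, given explicitly in \cite[Corollary 3]{BCG}.

Let $\B$ be a Brownian bridge, let $\B_H=\B\circ H$, and let $q_\alpha(H)$ be the $(1-\alpha)$-quantile of $\|\phi_{d,H}(\B_H)\|_1$. This quantile comes from the i.i.d. theory and can be simulated. Neither $d(H)$ nor $q_\alpha(H)$ depends on the time unit.

\begin{theorem}\label{Th.Intervals}
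Let $\Lambda_j$ be sources with $L_j\to\infty$, with time units chosen so that their PIT distributions $F^{(j)}$ have mean one. Assume that
\begin{equation}\label{Tail}
\lim_{K\to\infty}\sup_j\int_K^\infty w(t)\sqrt{1-F^{(j)}(t)}\,\dif t=0 .
\end{equation}
Then $\sqrt n(F_n-F^{(j)})$ is tight in $L^1(w)$ and its limit points are centred Gaussian. Furthermore, for all $\alpha\in(0,1)$ and $\eta>0$,
\[
\liminf_{j\to\infty}\Prob\Big(\sqrt n\,\big|d(F_n)-d(F^{(j)})\big|\le\sqrt2\,q_\alpha(F_n)+\eta\Big)\ge1-\alpha .
\]
\end{theorem}

Condition \eqref{Tail} is the uniform version of the conditions $\mathcal L^{2,1}$ and $\mathcal L^{4,2}$ in \cite{BCG}. It holds if the $F^{(j)}$ have bounded moments of some order greater than two (for $\bar\omega$) or four (for $\bar\zeta_2$). No smoothness or stationarity of the light curves is required.

\section{Conclusions}\label{Sec.Conclusions}

The interarrival times of any Poisson source are the sum of two Poisson samples minus a third. As a result, their fluctuations can be bounded by means of the theory of independent observations, at a cost that does not depend on the light curve. This gives the distances of \cite{BCG} error bars that remain valid for variable sources satisfying \eqref{Tail}.

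The comparisons are upper bounds, so the intervals of Theorem \ref{Th.Intervals} are in general conservative. The constants are optimal over all functions and norms in the Poisson model. We do not claim that they are optimal for one particular distance, or in Theorem \ref{Th.Fixed}. The fixed-size comparison and the limit theorems are proved only for pairs of consecutive points.

\section*{Appendix}

All the proofs begin with a change of time. Let $S_0=0<S_1<S_2<\cdots$ be a unit rate Poisson process, and put $\tau(s)=\inf\{t:\Lambda(-\infty,t]\ge s\}$ for $0<s<L$. The points $\tau(S_i)$ with $S_i<L$ have the law of the photons. Since $\tau$ is nondecreasing, it maps windows to windows, and it maps Poisson samples to Poisson samples. After composing $g$ with $\tau$, we may therefore suppose that $\Lambda$ is Lebesgue measure on $(0,L)$. In the fixed-size model we may likewise suppose that the observations are uniform on $(0,n)$. We extend $g$ by zero to the windows not contained in $(0,L)$.

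The windows $V_i=(S_i,\dots,S_{i+k-1})$, $i\ge1$, have mean measure
\[
\lambda_k(\dif s)=e^{-(s_k-s_1)}\,\dif s_1\cdots\dif s_k,\qquad 0<s_1<\dots<s_k ,
\]
and $\mu_k$ is the restriction of $\lambda_k$ to $\{s_k<L\}$. In the fixed-size model, the mean measure of the consecutive pairs has density
\begin{equation}\label{FixedDensity}
\frac{n-1}{n}\Big(1-\frac{t-s}{n}\Big)^{n-2}\le e^2\,e^{-(t-s)},\qquad 0<s<t<n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{Th.Split}]
For $1\le r\le k$, define
\[
A_r:=\bigcup_{j\ge0}\,(S_{r+jk-1},S_{r+jk}] .
\]
These $k$ random sets form a partition of $(0,\infty)$. Take independent Poisson processes $\Xi_1,\dots,\Xi_k$ with mean $\lambda_k$, independent of $S$. Let $\Xi_r^*$ be the restriction of $\Xi_r$ to $\{s:s_1\notin A_r\}$, and set
\[
\Pi_r:=\sum_{j\ge0}\delta_{V_{r+jk}}+\Xi_r^*,\qquad \Pi':=\sum_{r=1}^k\Xi_r^* .
\]
Clearly $\sum_i\delta_{V_i}+\Pi'=\sum_r\Pi_r$. Each $s_1>0$ lies outside exactly $k-1$ of the sets $A_r$. Hence, given $S$, the process $\Pi'$ is Poisson with mean $(k-1)\lambda_k$. In particular, it is independent of $S$.

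It remains to show that $\Pi_r$ is Poisson with mean $\lambda_k$. To do so, we start from such a process $\Xi$ and pass it through Erlang's loss system with one server. A point $s$ of $\Xi$ is a customer who arrives at time $s_1$ and, if admitted, leaves at time $s_k$. The arrivals form a unit rate Poisson process, and each carries as an independent mark its $k-1$ standard exponential increments.

Independently of $\Xi$, take $(\hat S_0,\dots,\hat S_{r-1})$ distributed as $(S_0,\dots,S_{r-1})$, and let the server become free at time $b_0=\hat S_{r-1}$. For $j\ge0$, admit the first customer who arrives after $b_j$, and call its coordinates $\hat S_{r+jk},\dots,\hat S_{r+jk+k-1}$. Let $a_j$ be the first of these and $b_{j+1}$ the last. The remaining customers are lost. They are those who arrive in $(0,b_0]$ or in some $(a_j,b_{j+1}]$.

Let $\mathcal F_t$ be generated by $\hat S_0,\dots,\hat S_{r-1}$ and by the customers arriving up to time $t$, including their marks. Then $a_j$ and $b_j$ are stopping times, and $b_{j+1}$ is $\mathcal F_{a_j}$-measurable. The strong Markov property of the marked Poisson process gives the following conditional laws.
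\begin{enumerate}
\item[(i)] Given $\mathcal F_0$, the customers arriving in $(0,b_0]$ form a Poisson process with mean $\lambda_k$ restricted to that set of arrival times.
\item[(ii)] Given $\mathcal F_{b_j}$, the time $a_j-b_j$ and the $k-1$ increments of the admitted customer are independent standard exponential variables.
\item[(iii)] Given $\mathcal F_{a_j}$, the customers arriving in $(a_j,b_{j+1}]$ form a Poisson process with mean $\lambda_k$ restricted to that set of arrival times.
\end{enumerate}
The complement of $A_r$ is $(0,S_{r-1}]\cup\bigcup_j(S_{r+jk},S_{r+jk+k-1}]$. Thus the pair $(S,\Xi_r^*)$, revealed in the same order, has exactly the successive conditional laws (i)--(iii). It follows that $\hat S$ and the lost customers have the same joint law as $S$ and $\Xi_r^*$. Since $\Xi$ consists of the admitted and the lost customers, $\Pi_r$ has the law of $\Xi$.

Finally, restrict all the processes to $\{s_k<L\}$ and apply $\tau$ to each coordinate.
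\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor.Compare}]
Colour the points of $\Pi'$ at random with $k-1$ colours. This writes $\Pi'$ as a sum of $k-1$ Poisson samples from $\mu_k$, independent of the photons. Theorem \ref{Th.Split} then gives
\begin{equation}\label{Signed}
W=\sum_{r=1}^kY_r-\sum_{r=1}^{k-1}Y_r',
\end{equation}
where each term has the law of $Y$ and the $Y_r'$ are independent of $W$. Part (b) is a union bound. Also, $W=\E(\sum_rY_r\mid W)$. By Jensen's inequality,
\[
\E\Phi(W)\le\E\Phi\Big(\sum_rY_r\Big)\le\frac1k\sum_r\E\Phi(kY_r)=\E\Phi(kY).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Laplace}]
By truncation and Fatou's lemma, we may assume that $g$ is bounded. We prove \eqref{Laplace} by induction on $k$. For $k=1$ it is the Laplace functional of the Poisson process. For $k\ge2$, let
\[
h(s_1,\dots,s_{k-1}):=\int_0^\infty\exp\{kg(s_1,\dots,s_{k-1},s_{k-1}+x)\}\,e^{-x}\,\dif x .
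\]
The function $\log h$ is bounded and vanishes if $s_{k-1}\ge L$. Moreover, $\mu_{k-1}(h-1)=\mu_k(e^{kg}-1)$. The partial products of
\[
U:=\prod_{i\ge1}\frac{e^{kg(V_i)}}{h(S_i,\dots,S_{i+k-2})}
\]
form a positive martingale with mean one, so $\E U\le1$. We have $e^{G_k(g)}=U^{1/k}e^{G_{k-1}(\log h)/k}$. H\"older's inequality and the induction hypothesis yield
\[
\E e^{G_k(g)}\le\Big(\E\exp G_{k-1}\Big(\frac{\log h}{k-1}\Big)\Big)^{(k-1)/k}\le\exp\Big\{\frac1k\mu_{k-1}(h-1)\Big\}.
\]
This is \eqref{Laplace}. To obtain \eqref{Variance}, apply it to $\theta g$, take logarithms and compare the terms of order $\theta^2$ as $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop.Sharp}]
Let $m$ be even and let $\Lambda$ give mass $L/m$ to each of $2^1,\dots,2^m$. A positive difference $2^j-2^i$ determines $i$ and $j$. Hence any function that vanishes on the windows containing a tie is a function of the PIT. Both functions below are taken to be zero on those windows. We let first $m\to\infty$, so that the probability of a tie tends to zero, and then $L\to\infty$.

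Take $\cB=\R^m$ with the maximum norm and standard basis $(e_i)$, and put $g(2^{i_1},\dots,2^{i_k})=e_{i_1}+\dots+e_{i_k}$. Then $\|\mu_k(g)\|\le kL/m$. If there are no ties and $N\ge2k-1$, some photon belongs to $k$ windows. Thus $\liminf_m\E\|W\|\ge k\,\Prob(N\ge2k-1)$. On the other hand, $\|\Pi(g)\|\le1$ unless two points of $\Pi$ share a coordinate value, which has probability at most $k^2L^2/m$. In all cases $\|\Pi(g)\|$ is bounded by the size of $\Pi$, a Poisson variable with mean at most $L$. So $\limsup_m\E\|Y\|\le1$, and the factor $k$ in Corollary \ref{Cor.Compare}(a) is optimal.

Next put $g(2^{i_1},\dots,2^{i_k})=(-1)^{i_1}+\dots+(-1)^{i_k}$. As $m\to\infty$, the signs of the ordered photons become independent, symmetric and independent of $N$. All but at most $2k$ of them appear $k$ times in $G_k(g)$. Since $|G_k(g)|\le kN$, the moments converge, and
\[
\lim_m\Var G_k(g)\ge k^2(L-2k),\qquad \lim_m\mu_k(g^2)\le kL .
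\]
Hence $k$ is optimal in \eqref{Variance}. It is then optimal in \eqref{Laplace}, which implies \eqref{Variance} with the same constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Fixed}]
Let $p=\Prob(\|Y\|>t)$. We may assume that $p<1/4$. Write $g=g_1+g_2+g_3$, by restricting $g$ to the pairs $(u,v)$ in
\[
\{v\le2n/3\},\qquad\{u\ge n/3,\ v>2n/3\},\qquad\{u<n/3,\ v>2n/3\},
\]
respectively. Accordingly, $W=W_1+W_2+W_3$ and $Y=Y_1+Y_2+Y_3$, where the $Y_i$ are independent. By Fubini's theorem, there are vectors $y_i$ with $\Prob(\|Y_i-y_i\|>t)\le p$. As $4p<1$, some outcome satisfies $\|Y\|\le t$ and $\|Y_i-y_i\|\le t$ for all $i$. Therefore $\|y_1+y_2+y_3\|\le4t$.

The coefficients in \eqref{Signed} add up to one, so that identity is preserved if $y_i$ is subtracted from every variable in it. Hence $\Prob(\|W_i-y_i\|>3t)\le3p$ in the Poisson model. For $i=1,2$, the variable $W_i$ depends only on the points in an interval of length $2n/3$. The fixed-size model is the Poisson model conditioned on $N=n$. Its restriction to such an interval therefore has a density, relative to the Poisson law, of at most
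\[
\frac{\max_l\Prob(\mathrm{Poisson}(n/3)=l)}{\Prob(\mathrm{Poisson}(n)=n)}\le\frac{(2en/3)^{-1/2}}{(e\sqrt n)^{-1}}<2.02 .
\]
Here we used $\max_l\Prob(\mathrm{Poisson}(\theta)=l)\le(2e\theta)^{-1/2}$ (see \cite[Proposition A.2.7]{BHJ}) and Stirling's bound. Thus $\Prob(\|W_i-y_i\|>3t)\le6.06\,p$ in the fixed-size model, for $i=1,2$.

The third region contains at most one consecutive pair, and its $\mu$-measure is $e^{-n/3}(1-e^{-n/3})^2\le4/27$. By \eqref{FixedDensity}, the law of the consecutive pairs in that region has density at most $e^{2+4/27}<8.6$ relative to the law of $\Pi$ there. So $\Prob(\|W_3-y_3\|>t)\le8.6\,p$. Outside an event of probability at most $21p$, we conclude that $\|W\|\le3t+3t+t+4t=11t$.
\end{proof}

The next proof uses Stein's method with a Palm coupling; see \cite{CRX} for this general technique. We apply the coupling twice, in the spirit of \cite{BKR}, so that only third moments appear.

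\begin{proof}[Proof of Theorem \ref{Th.Normal}]
Extend the unit rate process to the whole line. Its gaps $I=(s,t)$ have mean measure $\lambda(\dif I)=e^{-(t-s)}\dif s\,\dif t$ on $\{s<t\}$. In this proof $G$ runs over all these gaps, $\|\cdot\|_p$ is the norm of $L^p(\lambda)$, and $C$ denotes absolute constants. Define
\[
A_+h(u):=\int_0^\infty h(u,u+x)e^{-x}\,\dif x,\qquad A_-h(u):=\int_0^\infty h(u-x,u)e^{-x}\,\dif x,
\]
\[
R\chi(I):=\int_I\chi(u)\,\dif u,\qquad Oh(I):=\int\one\{J\cap I\ne\emptyset\}\,h(J)\,\lambda(\dif J).
\]
Both marginals of $\lambda$ are Lebesgue measure, so $A_\pm$ are contractions from $L^p(\lambda)$ to $L^p(\R)$. By H\"older's inequality, $\|R\chi\|_p^p\le\int_0^\infty x^pe^{-x}\dif x\int|\chi|^p$. Hence the adjoint $R^*h(u)=\int\one\{u\in J\}h(J)\lambda(\dif J)$ is bounded from $L^p(\lambda)$ to $L^p(\R)$, for $1<p<\infty$. Since $Oh(I)=R^*h(s)+RA_+h(I)$, the operator $O$ is bounded on $L^p(\lambda)$ for the same $p$.

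Given $I=(s,t)$, delete the points in $I$ and add the points $s$ and $t$. This changes $W$ by
\[
\Delta_I=g(I)+g(s^-,s)+g(t,t^+)-\sum_{J\text{ gap},\ J\cap I\ne\emptyset}g(J),
\]
where $s^-$ is the last point before $s$ and $t^+$ is the first point after $t$. The bivariate Mecke formula \cite[Theorem 4.4]{LastPenrose} gives
\begin{equation}\label{Palm}
\E\big[(G(h)-\lambda(h))f(W)\big]=\int h(I)\,\E\big[f(W+\Delta_I)-f(W)\big]\,\lambda(\dif I).
\end{equation}
This holds for $h\in L^1(\lambda)$ and bounded $f$. It also holds for $h=g$ and $f(x)=x$, because $G(|g|)$ is square integrable.

Let $D(I)^2=\E\Delta_I^2$. Applying \eqref{Variance} to the last sum in $\Delta_I$, we get
\[
D(I)^2\le4\big[g(I)^2+A_-(g^2)(s)+A_+(g^2)(t)+(Og(I))^2+2\,O(g^2)(I)\big].
\]
Taking norms in $L^{3/2}(\lambda)$ shows that $\|D\|_3\le C\|g\|_3$.

Now let $U:=\int g(I)\Delta_I\,\lambda(\dif I)$. Integrating each term of $\Delta_I$ gives $U=\lambda(g^2)+G(h)$, where
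\[
h(u,v):=\int_u^vg(u,s)A_+g(s)\,\dif s+\int_u^vA_-g(t)\,g(t,v)\,\dif t-g(u,v)\,Og(u,v).
\]
Young's inequality for the convolution kernel $e^{-x/p}$ gives the Hardy inequality
\[
\int_0^\infty\Big|\int_0^x\chi\Big|^pe^{-x}\,\dif x\le p^p\int_0^\infty|\chi(x)|^pe^{-x}\,\dif x,\qquad p\ge1 .
\]
Apply it to the first term of $h$ with $u$ fixed, and to the second with $v$ fixed. Together with the Cauchy--Schwarz inequality, this yields $\|h\|_p\le C\|g\|_{2p}^2$ for $p=1$ and $p=3/2$. The case $p=1$, used with $|g|$, justifies the integrations above. By \eqref{Palm},
\begin{equation}\label{Sigma}
\sigma^2=\E U=\lambda(g^2)+2\int_\R A_+g\,(A_-g-R^*g).
\end{equation}

Normalize so that $\sigma=1$. By Stein's lemma \cite[Lemma 2.4]{CGS}, it suffices to bound $|\E[Wf(W)-f'(W)]|$ for bounded $f$ whose derivative is bounded and $2$-Lipschitz. Formula \eqref{Palm} for $g$ and $f$, followed by a Taylor expansion, gives
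\[
\big|\E[Wf(W)]-\E[Uf'(W)]\big|\le\lambda(|g|D^2)\le C\|g\|_3^3 .
\]
Since $U-1=G(h)-\lambda(h)$, the same formula for $h$ and $f'$ gives
\[
\big|\E[(U-1)f'(W)]\big|\le2\lambda(|h|D)\le2\|h\|_{3/2}\|D\|_3\le C\|g\|_3^3 .\qedhere
\]
\end{proof}

The next lemma contains the scalar part of Theorem \ref{Th.Transfer}. Its second assertion is proved by conditioning on the sample size, a device that goes back to Le Cam \cite{LeCam}.

\begin{lemma}\label{Lem.Scalar}
Let $g_j$ be real functions with $|g_j|\le1$, $\mu^{(j)}(g_j^2)\to v$ and $\mu^{(j)}(|g_j|^3)\to0$, where $\mu^{(j)}$ is the mean measure of the pairs of $\Lambda_j$. Suppose that, in the Poisson model,
\[
\Var W_j\to\sigma^2\qquad\text{and}\qquad\Cov(W_j,N)/\sqrt{L_j}\to\gamma .
\]
Then $\sigma^2\le2v$. Moreover, $W_j$ converges in distribution to $\mathcal N(0,\sigma^2)$ in the Poisson model, and to $\mathcal N(0,\sigma^2-\gamma^2)$ in the fixed-size model with $n_j=L_j\to\infty$.
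\end{lemma}

\begin{proof}
The bound on $\sigma^2$ is \eqref{Variance}. If $s^2=\Var W$ and $\beta=\mu(|g|^3)$, Theorem \ref{Th.Normal} gives
\begin{equation}\label{CubeRoot}
\omega\big(W,\mathcal N(0,s^2)\big)\le\min(2s,C\beta/s^2)\le(4C\beta)^{1/3}.
\end{equation}
This settles the Poisson model.

For the fixed-size model, we omit the index $j$. Fix an integer $m\ge2$ and divide $(0,n)$ into $m$ equal intervals. The gaps of length at least $n/m$ have $\mu$-measure at most $ne^{-n/m}$, and any other gap meets at most two intervals. So one of the intervals, say $J$, is such that the restriction $g''$ of $g$ to the gaps meeting $J$ satisfies $\mu(g''^2)\le2v/m+o(1)$. Write $g=g'+g''$ and $W=W'+W''$. By Theorem \ref{Th.Fixed} and Chebyshev's inequality, in the fixed-size model,
\begin{equation}\label{Remainder}
\limsup\Prob(|W''|>11t)\le42\,v/(mt^2).
\end{equation}

The variable $W'$ depends only on the points outside $J$. Let $N'$ be their number, and put $V=(N'-n+n/m)/\sqrt n$. Up to an error $O(n^{-1/2})$, the variable $V$ is the centred sum of the constant $n^{-1/2}$ over the gaps that do not meet $J$. Pass to a subsequence along which, in the Poisson model, $\Var W'\to\sigma'^2$ and $\Cov(W',V)=\Cov(W',N)/\sqrt n\to\gamma'$. By \eqref{Variance}, both $|\sigma'-\sigma|$ and $|\gamma'-\gamma|$ are at most $2\sqrt{v/m}$. By \eqref{CubeRoot}, applied to linear combinations, $(W',V)$ converges in the Poisson model to a centred Gaussian pair with variances $\sigma'^2$ and $1-1/m$, and covariance $\gamma'$.

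Outside $J$, the density of the fixed-size law with respect to the Poisson law is
\[
\frac{\Prob(\mathrm{Poisson}(n/m)=l)}{\Prob(\mathrm{Poisson}(n)=n)}\bigg|_{l=n-N'}=\sqrt m\,e^{-mV^2/2}+o(1),
\]
uniformly, by the local limit theorem. Weighting the Gaussian pair by this factor divides the variance of its second coordinate by $m$. It does not change the conditional law of the first coordinate. Hence $W'$ converges to $\mathcal N(0,\sigma'^2-\gamma'^2)$ in the fixed-size model. Every subsequence admits such a further subsequence, so the conclusion follows from \eqref{Remainder} on letting $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Transfer}]
Given $\delta>0$, there is a compact symmetric convex set $K$ with $\Prob(Y_j\notin K)\le\delta$ for all $j$. Apply Corollary \ref{Cor.Compare}(b) or Theorem \ref{Th.Fixed} to the gauge of $K$. This gives $\Prob(W_j\notin11K)\le21\delta$, so $(W_j)$ is tight.

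To identify the limit points, compose with $\ell\in\cB^*$. We may thus assume that $g_j$ is real and that $Z$ is $\mathcal N(0,v)$. The convergence criterion for infinitely divisible laws \cite[Theorem 15.14]{Kallenberg} gives, for each $\delta>0$,
\[
\mu^{(j)}(|g_j|>\delta)\to0,\qquad\mu^{(j)}\big(g_j^2\one\{|g_j|\le1\}\big)\to v,\qquad\mu^{(j)}\big(g_j\one\{|g_j|>1\}\big)\to0 .
\]
Replacing $g_j$ by $g_j\one\{|g_j|\le1\}$ therefore changes $W_j$ by $o_\Prob(1)$; in the fixed-size model this uses \eqref{FixedDensity}. After this replacement,
\[
\mu^{(j)}(|g_j|^3)\le\delta\,\mu^{(j)}(g_j^2)+\mu^{(j)}(|g_j|>\delta)
\]
for every $\delta>0$, so the left side tends to zero. The variances and covariances in Lemma \ref{Lem.Scalar} are bounded, and the lemma applies along subsequences. Each limit point is thus centred normal with variance at most $2v$.

The last assertion is Anderson's inequality: a centred Gaussian law with smaller covariance gives at least as much mass to every closed symmetric convex set \cite[Theorem 3.3.6]{Bogachev}.
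\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor.Density}]
Let $Q$ be the quantile function of $f$. It is differentiable a.e., with derivative $q=1/f(Q)\in(0,\infty)$. Let $\rho(\dif u,\dif x)=e^{-x}\dif u\,\dif x$ on $(0,1)\times(0,\infty)$. For $u+x/n<1$, put
\[
q_n(u,x):=\frac{Q(u+x/n)-Q(u)}{x/n},\qquad\psi_n(u,x):=\varphi\big(x\,q_n(u,x)\big),
\]
and set $\psi_n=0$ elsewhere. After the change of time, $H_n/\sqrt n$ is the sum over gaps of $g_n(s,t)=n^{-1/2}\psi_n(s/n,t-s)$, and $\mu(g_n^2)=\rho(\psi_n^2)$. We have $\psi_n\to\psi=\varphi(xq(u))$ a.e. Condition \eqref{UI} is the asymptotic uniform integrability of $\psi_n^2$, so $\psi_n\to\psi$ in $L^2(\rho)$. In particular, $\mu(g_n^2\one\{|g_n|>\delta\})\to0$ for each $\delta>0$. By \eqref{Variance} and Theorem \ref{Th.Fixed}, truncating $g_n$ at one has no effect in the limit, and Lemma \ref{Lem.Scalar} applies once $\sigma^2$ and $\gamma$ are known. We claim that
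\begin{equation}\label{Limits}
\sigma^2=\E\psi^2-2\E(a\kappa),\qquad\gamma=\E(a-\kappa).
\end{equation}

The Mecke formula gives $\Cov(G(g),N)=\int g(s,t)(2-(t-s))\,\dif\mu$, which proves the second equality. For the first, \eqref{Variance} shows that the standard deviation of $G(g_n)$ is a $\sqrt2$-Lipschitz function of $\psi_n\in L^2(\rho)$. The claimed limit is also continuous in $\psi$. We may therefore replace $\psi_n$ by a fixed continuous function $\psi$ with compact support. Then $\sqrt nA_\pm g_n(nu)\to a(u)$ and $\sqrt nR^*g_n(nu)\to a(u)+\kappa(u)$ uniformly, and \eqref{Sigma} gives \eqref{Limits}.

Now $\sigma^2-\gamma^2=v$. By Theorem \ref{Th.Fixed}, the variables $H_n/\sqrt n-\mu(g_n)$ are bounded in $L^2$. Their means therefore tend to zero, and we can centre at $\E H_n$.

It remains to check \eqref{UI}. Case (a) is clear. For the other two, recall that the averages of an integrable function over $[u,u+x/n]$ converge to it in $L^1(\dif u)$, with bounded norms. They therefore converge in $L^1(\rho)$, also after multiplication by a positive power of $x$.

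In case (b), $\psi_n=\log x+\log q_n$. For each $x$, the integral $\int q_n\,\dif u$ is at most the diameter of the support, so $(\log_+q_n)^2$ is uniformly integrable. Also, $q_n$ is at least the average of $q$ over $[u,u+x/n]$. By Jensen's inequality, $(\log_-q_n)^2$ is at most the average of $\log^2q$, and $\int\log^2q=\int f\log^2f<\infty$.

In case (c), $Q$ is absolutely continuous and $q_n$ is the average of $q$. Hence $\psi_n^2$ is at most $x^{2r}$ times the average of $q^{2r}$, and $\int q^{2r}=\int_Jf^{1-2r}<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor.Finite}]
By \eqref{intro}, $nF_n-MF_\Lambda$ is a signed sum of three compensated Poisson processes, each with total mean $M\le L$. By the maximal form of Bernstein's inequality, the supremum of the absolute value of each one exceeds $x$ with probability at most $2\exp\{-x^2/(2L+2x/3)\}$. Taking $x=r/3$ gives (a).

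Inequality \eqref{Variance}, applied to $x\mapsto\one\{x\le t\}-F_\Lambda(t)$, gives $\E[n^2(F_n(t)-F_\Lambda(t))^2]\le2MF_\Lambda(t)(1-F_\Lambda(t))$. Part (b) follows by taking square roots and integrating in $t$.

For (c), use \eqref{Laplace} with $g=\frac14\log(p_1/p_0)$. Under source $0$, the error probability is at most
\[
\exp\Big\{-\frac{M_1-M_0}{4}+\frac12\Big(\int\sqrt{p_0p_1}-M_0\Big)\Big\}=\exp\Big\{-\frac14\int(\sqrt{p_1}-\sqrt{p_0})^2\Big\}.
\]
The other error is bounded in the same way with $-g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Intervals}]
It suffices to argue along subsequences, so we may assume that $F^{(j)}$ converges weakly to some $F$. By Fatou's lemma, $F$ obeys the tail bounds in \eqref{Tail}. Hence $F^{(j)}-F\to0$ in $\cB=L^1(w)$, and $F$ has mean one.

Take $g_j(s,t)=M_j^{-1/2}(\one\{t-s\le\cdot\}-F^{(j)})$, so that $W_j=nM_j^{-1/2}(F_n-F^{(j)})$. The process $Y_j$ has the covariance of $\B_{F^{(j)}}$. At continuity points of $F$, its finite-dimensional laws converge to those of $\B_F$. Choose such points $0<t_1<\dots<t_r=K$, with mesh at most $\delta$, and put $t_0=0$. Replace a path by its value at $t_i$ on $[t_{i-1},t_i)$, and by zero beyond $K$. The expected norm of the resulting error in $Y_j$ is at most
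\[
\int_0^Kw(t)\sqrt{F^{(j)}(t+\delta)-F^{(j)}(t)}\,\dif t+\int_K^\infty w\sqrt{1-F^{(j)}} .
\]
The first term is at most $(1+K)\sqrt{K\delta}$, and the same bounds hold for $\B_F$. So $Y_j$ converges in distribution to $\B_F$ in $\cB$. Since $n/M_j\to1$ in probability, Theorem \ref{Th.Transfer} proves the first assertion. Along a further subsequence, $\sqrt n(F_n-F^{(j)})$ has a Gaussian limit $W_\infty$, whose covariance is at most twice that of $\B_F$.

The mean is a continuous linear functional of $1-H\in\cB$, and $m\mapsto e^{-\cdot/m}\in\cB$ is continuously differentiable. Integration over $(t,\infty)$ is bounded from $L^1(1+t)$ to $L^1$. Thus $\Gamma_d$ is continuously differentiable near $F$. We have
\[
\sqrt n\,|d(F_n)-d(F^{(j)})|\le\sqrt n\,\|\Gamma_d(F_n)-\Gamma_d(F^{(j)})\|_1,
\]
and the right side converges in distribution to $\|\phi_{d,F}(W_\infty)\|_1$. By the last assertion of Theorem \ref{Th.Transfer},
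\[
\Prob\big(\|\phi_{d,F}(W_\infty)\|_1\le\sqrt2\,q_\alpha(F)\big)\ge\Prob\big(\|\phi_{d,F}(\B_F)\|_1\le q_\alpha(F)\big)\ge1-\alpha .
\]

Finally, we replace $F$ by $F_n$ in the quantile. Take $\B$ independent of the data. Given the data, the expected norm of $\B_{F_n}-\B_F$ in $\cB$ is at most $\int w\sqrt{|F_n-F|}$. This integral tends to zero in probability. Indeed, on bounded intervals this follows from $F_n-F\to0$ in $\cB$, while the tail is controlled by \eqref{Tail} and
\[
\E\Big[\one\{n\ge M_j/2\}\sqrt{1-F_n(t)}\Big]\le\sqrt{2(1-F^{(j)}(t))}.
\]
Also, $\phi_{d,F_n}\to\phi_{d,F}$ in operator norm, in probability. Quantiles are lower semicontinuous under weak convergence, so $\Prob(q_\alpha(F_n)\ge q_\alpha(F)-\eta/2)\to1$. The portmanteau theorem completes the proof.
\end{proof}

\end{document}
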